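# Adversarial Imitation Learning with General Function Approximation: A Short Proof of the OPT-AIL Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based adversarial imitation learning (OPT-AIL), due to Xu et al., has polynomial expert sample complexity and interaction complexity under general function approximation. Its existing analysis uses separate uniform concentration arguments for the demonstrations, the optimal Q-function, the learned Q-function and the learned transition model. This paper gives a short, self-contained proof of both the model-free and the model-based guarantee. The main observation is that Bellman completeness lets the changing reward cancel before any probability is estimated. A single one-sided inequality then controls both Q-functions, and one elementary lemma supplies every uniform bound. With a smaller regularization coefficient, the same proof improves the leading horizon factor in the model-free interaction complexity from $H^4$ to $H^3$.

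**Keywords:** Imitation learning, general function approximation, sample complexity, martingale inequalities.

## 1 Introduction

An imitation learner must match an expert's performance without observing rewards. Adversarial imitation learning (AIL) does so by alternately fitting a reward that favors the expert and improving a policy under that reward. Its statistical cost is measured by the number $N$ of expert trajectories and the number $K$ of online episodes.

Xu et al. [1], extending the conference paper [2], bound both quantities for a model-free and a model-based version of OPT-AIL. The longest part of their proof concerns the model-free Bellman loss, which depends on a reward fitted to the same data. They bound this loss from above at the optimal Q-function and from below at the learned one [1, Lemmas 5 and 6]. Each bound needs a variance computation, Freedman's inequality and a joint cover of rewards and Q-functions. The first also needs a perturbation bound for optimal Q-functions.

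This machinery can be avoided. After centering, the Bellman loss is a sum of terms $u^2-2u\xi$, where $u$ is a difference of two members of the Q-class and $\xi$ is transition noise. The family of all such terms is defined without reference to a reward. One lower bound over this family gives both of the estimates above.

**Table 1.** Complexity of OPT-AIL, up to other logarithmic factors. Here $d$ is the generalized eluder coefficient, and the $M$'s are the per-step covering numbers of Section 3.3.

| Algorithm | Analysis | Expert samples | Interactions |
|---|---|---|---|
| Model-free | [1, 2]; Theorem 1(a) | $H^2\log M_R/\varepsilon^2$ | $(H^4d\log M_{QR}+H^2)/\varepsilon^2$ |
| Model-free | Theorem 1(b) | $H^2\log M_R/\varepsilon^2$ | $(H^3d\log M_Q+H^2)/\varepsilon^2$ |
| Model-based | [1]; Theorem 2 | $H^2\log M_R/\varepsilon^2$ | $(Hd+H^2)\log M_P/\varepsilon^2$ |

The paper makes three contributions.

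1. It replaces the two Bellman concentration arguments by one reward-independent inequality. Freedman's inequality, the variance computations, the joint cover and the perturbation bound are no longer needed.
2. It proves both guarantees by a common argument in which discretization is done once, on logarithmic moment generating functions. No union bound over iterations or time steps is taken.
3. It saves a factor $H$ in the leading model-free term, for the same algorithm under the same assumptions.

Two parameters in the printed theorems of [1] differ from those in the accompanying proofs. We follow the proofs (Remark 1), and Appendix B shows that both corrections are necessary.

## 2 Related Work

### 2.1 Adversarial Imitation Learning

Imitation as a game between rewards and policies goes back to [3, 4], and an online tabular analysis appears in [5]. The closest works are [1, 2]. The algorithms, the assumptions and the split into reward error and policy error are taken from them, and we know of no other proof of their theorems. Other recent guarantees under general function approximation concern different algorithms. Li et al. [6] obtain second-order bounds using likelihood confidence sets, and Zhou et al. [7] obtain fast rates for a regularized objective using exploration bonuses.

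### 2.2 General Function Approximation in Reinforcement Learning

The policy update of OPT-AIL adapts the method of Liu et al. [8]. As in [1], we use their cancellation of the training error against the generalized eluder coefficient of Zhong et al. [9].

Our other tools also have precedents. Centering the squared loss at the Bellman backup appears in [10, 11], and Dann et al. [12] analyze the centered loss through exponential moments. Processes of the form $2u\xi-u^2$ are the offset processes of least-squares theory [13]. Concentration events that serve many rewards at once occur in linear reward-free learning [14]. Lemma 3 is a uniform version of a standard exponential martingale inequality [15, Chapter 13; 16, Lemma A.4], and its application to Hellinger distance is classical [17]. What we add is the reward-independent indexing of the OPT-AIL loss and the resulting reduction of the analysis to this lemma.

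## 3 Preliminary

### 3.1 Markov Decision Process

Consider an episodic MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$, initial state $s_1$, transitions $P^\star_h$ and unknown rewards $r_h^{\rm true}\in[0,1]$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. We write $\mathbb E_\pi$ for expectation over a fresh trajectory of $\pi$, with the function being integrated held fixed.

For a reward $r$, let $V_r^\pi=\mathbb E_\pi\sum_h r_h(s_h,a_h)$, which is linear in $r$. The optimal value is $V_r^\star$, and the optimal value under other transitions $P$ is $V^\star_{P,r}$. The Bellman operator is

$$(\mathcal T_h^r\psi)(s,a)=r_h(s,a)+\mathbb E_{s'\sim P^\star_h(\cdot|s,a)}\max_{a'}\psi(s',a').$$

The optimal Q-function satisfies $Q_h^{\star,r}=\mathcal T^r_hQ_{h+1}^{\star,r}$. As in [1], we assume measurability and attainment of maxima. On general state spaces, sums over states denote integrals of densities.

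### 3.2 Imitation Learning

The learner receives $N$ independent trajectories of an expert $\pi^E$ and may collect reward-free episodes. Its goal is a policy $\pi$ with small imitation gap $V^{\pi^E}-V^\pi$, where an omitted subscript means $r^{\rm true}$.

### 3.3 AIL with General Function Approximation

The learner has a class $\mathcal R=\prod_h\mathcal R_h$ of $[0,1]$-valued rewards. It also has either a class $\mathcal Q=\prod_h\mathcal Q_h$ of $[0,H]$-valued Q-functions, with $\mathcal Q_{H+1}=\{0\}$, or a class $\mathcal P=\prod_h\mathcal P_h$ of transitions.

**Assumption 1.** $r^{\rm true}\in\mathcal R$.

**Assumption 2.** For all $r\in\mathcal R$ and $h\in[H]$, we have $Q^{\star,r}\in\mathcal Q$ and $\mathcal T_h^r\mathcal Q_{h+1}\subseteq\mathcal Q_h$.

**Assumption 3.** $P^\star\in\mathcal P$.

Let $\mathcal N_\rho(\mathcal F)$ be the least size of a subset of $\mathcal F$ that approximates every member within $\rho$ in supremum norm. For transitions, $\mathcal N_\rho(\mathcal P_h;\log)$ instead requires $e^{-\rho}P'\le P\le e^\rho P'$. Abbreviate

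$$M_R=\max_h\mathcal N_\rho(\mathcal R_h),\qquad M_Q=\max_h\mathcal N_\rho(\mathcal Q_h),$$

$$M_{QR}=\max_h\mathcal N_\rho(\mathcal Q_h)\mathcal N_\rho(\mathcal R_h),\qquad M_P=\max_h\mathcal N_\rho(\mathcal P_h;\log).$$

## 4 Optimization-based Adversarial Imitation Learning

### 4.1 Algorithm Description

We describe both algorithms of [1] in one notation. Start from a policy $\pi^0$ and fix $\lambda>0$. Iteration $k=1,\dots,K$ has three steps.

**Data collection.** Draw a trajectory $\tau^{k-1}$ from $\pi^{k-1}$.

**Reward update.** Let $\widehat V_r^i$ be the return of $\tau^i$ under $r$, and let $\widehat V_r^E$ be the average return of the demonstrations. An online learner chooses $r^k\in\mathcal R$ from the losses $r\mapsto\widehat V^i_r-\widehat V^E_r$, $i<k$. Its average regret is

$$\varepsilon^r_{\rm opt}=\frac1K\max_{r\in\mathcal R}\sum_{k=1}^K\Big[(\widehat V^k_{r^k}-\widehat V^E_{r^k})-(\widehat V^k_r-\widehat V^E_r)\Big].$$

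Here $\tau^K$ is a final rollout of $\pi^K$, which does not affect the output.

**Policy update.** Choose $f^k\in\mathcal F$ minimizing

$$\ell^k(f)-\lambda V(f;r^k) \tag{1}$$

to within $\varepsilon^f_{\rm opt}$, and let $\pi^k$ be its associated policy. The two versions are as follows.

- *Model-free.* Here $\mathcal F=\mathcal Q$, $V(Q;r)=\max_aQ_1(s_1,a)$, and the policy is greedy. The loss is
$$\ell^k(Q)=\sum_h\Big[\mathcal E_h^k(Q_h,Q_{h+1})-\inf_{\phi\in\mathcal Q_h}\mathcal E_h^k(\phi,Q_{h+1})\Big],$$
$$\mathcal E_h^k(\phi,\psi)=\sum_{i=0}^{k-1}\Big(\phi(s_h^i,a_h^i)-r_h^k(s_h^i,a_h^i)-\max_a\psi(s^i_{h+1},a)\Big)^2.$$

- *Model-based.* Here $\mathcal F=\mathcal P$, $V(P;r)=V^\star_{P,r}$, and the policy is optimal for $(P,r)$. The loss is
$$\ell^k(P)=-\sum_h\sum_{i=0}^{k-1}\log P_h(s^i_{h+1}|s_h^i,a_h^i).$$

The output $\bar\pi$ is the uniform mixture of $\pi^1,\dots,\pi^K$, so $V^{\bar\pi}=\frac1K\sum_kV^{\pi^k}$.

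### 4.2 Theoretical Analysis

The discrepancy of a hypothesis at step $h$ is

$$D_h(Q;r)=(Q_h-\mathcal T_h^rQ_{h+1})^2(s_h,a_h),\qquad D_h(P;r)=\sum_{s'}\Big(\sqrt{P_h(s'|s_h,a_h)}-\sqrt{P^\star_h(s'|s_h,a_h)}\Big)^2.$$

**Assumption 4 (Generalized eluder coefficient [1, 9]).** For $\varepsilon'>0$, there is a least number $d=d_{\rm GEC}(\varepsilon')\ge0$ with the following property. For all sequences $r^k\in\mathcal R$ and $f^k\in\mathcal F$, with associated policies $\pi^k$, and all $\mu>0$,

$$\sum_{k=1}^K\big(V(f^k;r^k)-V^{\pi^k}_{r^k}\big)\le\frac\mu2\sum_{k=1}^K\sum_{i=1}^{k-1}\sum_h\mathbb E_{\pi^i}D_h(f^k;r^k)+\frac d{2\mu}+\sqrt{dHK}+\varepsilon'HK. \tag{2}$$

Inequality (2) then holds for every larger $d$ as well.

In the theorems, $c_1>0$ is any fixed absolute constant, $c_2>0$ is a sufficiently small one, and $\gtrsim$ hides a sufficiently large one. Logarithms in the two statements are read as $\max\{1,\log(\cdot)\}$.

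**Theorem 1 (Model-free OPT-AIL).** *Suppose Assumptions 1, 2 and 4 hold. Fix $\varepsilon,\delta\in(0,1]$, a positive $d\ge d_{\rm GEC}(\varepsilon/(2H))$, and $j\in\{2,3\}$. Set*

$$\rho=\frac{c_2\varepsilon^2}{H^jd+H},\qquad\lambda=c_1\sqrt{\frac{KH^3L+K^2H^j\rho}{d}}.$$

*Let $N\gtrsim H^2\log(M_R/\delta)/\varepsilon^2$, and let $L$ and $K$ satisfy either of the following.*

*(a) $L=\log(4KH\mathcal N_\rho(\mathcal Q)\mathcal N_\rho(\mathcal R)/\delta)$ and*

$$K\gtrsim\frac{H^4d\log\big(HdM_{QR}/(\delta\varepsilon)\big)+H^2\log(1/\delta)}{\varepsilon^2}.$$

*If $d<1$, the factor $Hd$ inside the logarithm is read as $H^3\sqrt d$, as in the appendix of [1].*

*(b) $L\ge\log(M_Q/\delta)$ and*

$$K\gtrsim\frac{H^3dL+H^2\log(1/\delta)}{\varepsilon^2}.$$

*Then, with probability at least $1-\delta$,*

$$V^{\pi^E}-V^{\bar\pi}\le\varepsilon+\varepsilon^r_{\rm opt}+\varepsilon^f_{\rm opt}/\lambda. \tag{3}$$

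**Theorem 2 (Model-based OPT-AIL).** *Suppose Assumptions 1, 3 and 4 hold, and fix $\varepsilon,\delta,d$ as above. Set*

$$\rho=\frac{c_2\varepsilon^2}{Hd+H},\qquad L=\log\frac{HM_P}\delta,\qquad\lambda=c_1\sqrt{\frac{KHL+K^2H\rho}d}.$$

*If $N\gtrsim H^2\log(M_R/\delta)/\varepsilon^2$ and $K\gtrsim(Hd+H^2)L/\varepsilon^2$, then (3) holds with probability at least $1-\delta$.*

Appendix A contains the complete proof.

**Remark 1.** Theorem 1(a) with $j=3$ and Theorem 2 are the two theorems of [1], with two parameters read as in the proofs given there.

- *Covering radius.* The printed model-free statement has $H^2d$ in $\rho$ and $K^2H^3\rho$ in $\lambda$, whereas its proof uses $H^3d$ in $\rho$. We cover both repairs: $j=3$ keeps the printed $\lambda$, and $j=2$ keeps the printed $\rho$.
- *GEC tolerance.* Both printed statements use $d_{\rm GEC}(\varepsilon/H)$. Their proofs obtain $6\varepsilon$ and $5\varepsilon$ and then rescale, which changes the tolerances to $\varepsilon/(6H)$ and $\varepsilon/(5H)$. Since $d_{\rm GEC}$ is nonincreasing, our theorems allow both choices.

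**Remark 2.** Taking $L=\log(M_Q/\delta)$ in Theorem 1(b) gives the $H^3$ bound of Table 1. No factor $\log K$ or $\log H$ appears beyond those contained in $d$ and $M_Q$.

## 5 Conclusion

Under Bellman completeness, the changing rewards of OPT-AIL add no concentration cost to policy learning. This observation and one exponential martingale bound give a short proof of both guarantees and a better model-free rate. We do not know whether the remaining factor $H^3$ is necessary for this algorithm.

## A Omitted Proof

We use three classical facts [18, 19].

- **Hoeffding's lemma.** If $X$ lies in an interval of length $w$, then $\mathbb Ee^X\le\exp(\mathbb EX+w^2/8)$.
- **Azuma–Hoeffding inequality.** Suppose each martingale difference $X_1,\dots,X_K$ lies, given the past, in an interval of length $w$. Then $\sum_kX_k\le w\sqrt{K\log(1/\delta)/2}$ with probability at least $1-\delta$.
- **Ville's inequality.** A nonnegative martingale satisfies $\sup_kW_k\le\mathbb EW_0/\delta$ with probability at least $1-\delta$.

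Sums over $i<k$ start at $i=0$.

### A.1 Proof of Theorems 1 and 2

Split the imitation gap as

$$V^{\pi^E}-V^{\bar\pi}=\underbrace{\frac1K\sum_k\big(V^{\pi^k}_{\Delta^k}-V^{\pi^E}_{\Delta^k}\big)}_{\text{reward error}}+\underbrace{\frac1K\sum_k\big(V^{\pi^E}_{r^k}-V^{\pi^k}_{r^k}\big)}_{\text{policy error}},\qquad\Delta^k=r^k-r^{\rm true}.$$

Let $f_\star^k$ be $Q^{\star,r^k}$ in the model-free case and $P^\star$ in the model-based case. In both cases $f^k_\star\in\mathcal F$ and $V(f^k_\star;r^k)=V^\star_{r^k}$. Put

$$S^k(f)=\sum_h\sum_{i<k}\mathbb E_{\pi^i}D_h(f;r^k).$$

The next two lemmas are proved in Sections A.2 and A.3.

**Lemma 1 (Reward error).** *With probability at least $1-2\delta/3$, the reward error is at most*

$$\varepsilon^r_{\rm opt}+H\sqrt{\frac{2\log(3/\delta)}K}+H\sqrt{\frac{2\log(3M_R/\delta)}N}+2H\rho.$$

**Lemma 2 (Excess loss).** *With probability at least $1-\delta/3$, for all $k\in[K]$ and $f\in\mathcal F$,*

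$$\ell^k(f)-\ell^k(f_\star^k)\ge\tfrac12S^k(f)-\beta,\qquad\beta=\begin{cases}12H^3\log(3M_Q/\delta)+48KH^2\rho&\text{(model-free)},\\2H\log(3M_P/\delta)+2KH\rho&\text{(model-based)}.\end{cases}$$

Work on the intersection of these two events. Comparing $f^k$ with $f^k_\star$ in (1) and applying Lemma 2 gives

$$V^{\pi^E}_{r^k}\le V^\star_{r^k}\le V(f^k;r^k)+\frac{\beta+\varepsilon^f_{\rm opt}-\frac12S^k(f^k)}\lambda.$$

Subtract $V^{\pi^k}_{r^k}$, average over $k$, and apply (2) with $\mu=1/\lambda$. The triple sum in (2) is at most $\sum_kS^k(f^k)$, so the negative terms absorb it:

$$\text{policy error}\le\frac{\varepsilon^f_{\rm opt}}\lambda+\frac\varepsilon2+\frac\beta\lambda+\frac{\lambda d}{2K}+\sqrt{\frac{dH}K}. \tag{4}$$

It remains to substitute the parameters. Let $B=H^\kappa L+KH^j\rho$, with $\kappa=3$ for Theorem 1(b) and $\kappa=j=1$ for Theorem 2. Let $C$ be the constant hidden in $\gtrsim$. Using $\log(3x)\le3\max\{1,\log x\}$, both cases give

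$$\lambda=c_1\sqrt{KB/d},\qquad\beta\le48B,\qquad H\le B,\qquad dB/K\le(1/C+c_2)\varepsilon^2.$$

Hence the last three terms of (4) and the last three terms of Lemma 1 total at most

$$\Big[\big(48/c_1+c_1/2+1\big)\sqrt{1/C+c_2}+2\sqrt{6/C}+2c_2\Big]\varepsilon.$$

This is at most $\varepsilon/2$ for small $c_2$ and large $C$. For example, $c_1=1$ and $c_2=1/C=10^{-5}$ suffice. This proves Theorem 1(b) and Theorem 2.

Finally, condition (a) implies condition (b). Projecting covers and taking their products shows that the $L$ in (a) satisfies

$$\log(4M_Q/\delta)\le L\le H\log(4KHM_{QR}/\delta).$$

Put $A=CH^4d/\varepsilon^2$. Since $\log K\le\log(2A)+K/(2A)$,

$$CH^3dL/\varepsilon^2\le K/2+A\log\frac{8CH^5dM_{QR}}{\delta\varepsilon^2}.$$

The last logarithm is at most a constant multiple of the first logarithm in the bound on $K$ in (a). With a large enough constant in (a), the last term plus $CH^2\max\{1,\log(1/\delta)\}/\varepsilon^2$ is therefore at most $K/2$. This gives (b). ∎

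### A.2 Proof of Lemma 1

Both Lemma 1 and Lemma 2 rest on the following bound, proved in Section A.4.

**Lemma 3 (Uniform exponential bound).** *Let each trajectory $\tau^i$ be drawn from a policy $\pi^i$ chosen from the past. For $h\in[H]$, let $\mathcal G_h$ be a fixed class of $[-\infty,\infty)$-valued functions of a trajectory, with $\mathbb E_\pi e^g<\infty$ for all $\pi$ and $g$. Suppose $\mathcal G_h$ has a subset $\mathcal C_h$ of size at most $M$ such that each $g\in\mathcal G_h$ satisfies $g'-\gamma\le g\le g'+\gamma$ for some $g'\in\mathcal C_h$. Then, with probability at least $1-\delta$, for all $k$ and all $(g_h)\in\prod_h\mathcal G_h$,*

$$\sum_h\sum_{i<k}g_h(\tau^i)\le\sum_h\sum_{i<k}\log\mathbb E_{\pi^i}e^{g_h}+H\log\frac M\delta+2kH\gamma.$$

Write the reward error as

$$\frac1K\sum_k\big(\widehat V^k_{\Delta^k}-\widehat V^E_{\Delta^k}\big)+\frac1K\sum_k\big(V^{\pi^k}_{\Delta^k}-\widehat V^k_{\Delta^k}\big)+\frac1K\sum_k\big(\widehat V^E_{\Delta^k}-V^{\pi^E}_{\Delta^k}\big).$$

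The first average is at most $\varepsilon^r_{\rm opt}$, because $r^{\rm true}\in\mathcal R$.

Both $r^k$ and $\pi^k$ are chosen before $\tau^k$ is drawn. The second average therefore consists of martingale differences with conditional ranges of length at most $2H$. By Azuma–Hoeffding, it is at most $H\sqrt{2\log(3/\delta)/K}$ with probability at least $1-\delta/3$.

For the third, apply Lemma 3 to the demonstrations, with

$$g_h=t\,(r_h-r_h^{\rm true})(s_h,a_h),\qquad t=\sqrt{2\log(3M_R/\delta)/N},\qquad M=M_R,\qquad\gamma=t\rho.$$

Hoeffding's lemma gives $\log\mathbb E_{\pi^E}e^{g_h}\le\mathbb E_{\pi^E}g_h+t^2/2$. Dividing by $tN$, with probability at least $1-\delta/3$, every $\Delta\in\mathcal R-r^{\rm true}$ satisfies

$$\widehat V^E_\Delta-V^{\pi^E}_\Delta\le\frac{Ht}2+\frac{H\log(3M_R/\delta)}{tN}+2H\rho=Ht+2H\rho.$$

Adding the three bounds proves the lemma. ∎

### A.3 Proof of Lemma 2

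**Model-free case.** For a triple $(\phi,\phi',\psi)\in\mathcal Q_h\times\mathcal Q_h\times\mathcal Q_{h+1}$, let $v=\max_a\psi(\cdot,a)$ and define

$$u=(\phi-\phi')(s_h,a_h),\qquad\xi=v(s_{h+1})-\mathbb E_{s'\sim P_h^\star(\cdot|s_h,a_h)}v(s'),\qquad g=\frac{2u\xi-u^2}{2H^2}.$$

Let $\mathcal G_h$ be the class of these functions $g$. It does not involve any reward.

Given $(s_h,a_h)$, the noise $\xi$ is centered and lies in an interval of length $H$. Hoeffding's lemma yields

$$\mathbb E[e^g\mid s_h,a_h]\le\exp\Big(-\frac{u^2}{2H^2}+\frac{u^2}{8H^2}\Big)\le1-\frac{u^2}{4H^2}.$$

The last step is $e^{-3x/8}\le1-x/4$ on $[0,1]$, which follows from convexity and $e^{-3/8}<3/4$. Thus $\log\mathbb E_\pi e^g\le-\mathbb E_\pi u^2/(4H^2)$ for every $\pi$.

Moving each member of the triple by at most $\rho$ moves $u$ and $\xi$ by at most $2\rho$. On $[-H,H]^2$, the two partial derivatives of $2u\xi-u^2$ are bounded in absolute value by $4H$ and $2H$. So Lemma 3 applies with $M=M_Q^3$ and $\gamma=6\rho/H$. Multiply its conclusion by $-2H^2$. With probability at least $1-\delta/3$, for all $k\le K$ and every choice of one triple per step,

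$$\sum_h\sum_{i<k}(u_h^2-2u_h\xi_h)(\tau^i)\ \ge\ \frac12\sum_h\sum_{i<k}\mathbb E_{\pi^i}u_h^2-\frac\beta2. \tag{5}$$

The rest is deterministic. Fix $k$. For $\phi,Q\in\mathcal Q$, let $\Gamma(\phi,Q)$ be the left side of (5) at the triples

$$\big(\phi_h,\ \mathcal T_h^{r^k}Q_{h+1},\ Q_{h+1}\big).$$

By Assumption 2, these triples are admissible whatever $r^k$ is. The residual in $\mathcal E_h^k(\phi_h,Q_{h+1})$ is exactly $u_h-\xi_h$, and $\xi_h$ does not depend on $\phi$. The terms $\xi_h^2$ therefore cancel in the loss, leaving

$$\ell^k(Q)=\Gamma(Q,Q)-\inf_{\phi\in\mathcal Q}\Gamma(\phi,Q).$$

For every $Q$, the infimum lies in $[-\beta/2,0]$. The lower bound follows from (5), and the upper bound from taking $\phi_h=\mathcal T_h^{r^k}Q_{h+1}$.

Inequality (5) also gives $\Gamma(Q,Q)\ge\frac12S^k(Q)-\beta/2$, while the Bellman equation gives $\Gamma(f^k_\star,f^k_\star)=0$. Consequently

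$$\ell^k(Q)\ge\tfrac12S^k(Q)-\beta/2,\qquad\ell^k(f^k_\star)\le\beta/2.$$

Subtracting proves the claim.

**Model-based case.** For $P_h\in\mathcal P_h$, take

$$g_h=\frac12\log\frac{P_h(s_{h+1}|s_h,a_h)}{P^\star_h(s_{h+1}|s_h,a_h)},$$

with $g_h=0$ on the null set where the denominator vanishes. For distributions $p$ and $q$, we have $\sum\sqrt{pq}=1-\frac12\sum(\sqrt p-\sqrt q)^2$. Hence

$$\log\mathbb E_\pi e^{g_h}\le\mathbb E_\pi e^{g_h}-1=-\tfrac12\mathbb E_\pi D_h(P;r^k).$$

Apply Lemma 3 with $M=M_P$, $\gamma=\rho/2$ and failure probability $\delta/3$. It gives

$$\ell^k(P)-\ell^k(P^\star)=-2\sum_h\sum_{i<k}g_h(\tau^i)\ge S^k(P)-\beta\ge\tfrac12S^k(P)-\beta.\qquad∎$$

### A.4 Proof of Lemma 3

Define

$$Z_k(g)=\prod_{i<k}\frac{e^{g(\tau^i)}}{\mathbb E_{\pi^i}e^g},\qquad W_k=\frac1H\sum_h\sum_{g\in\mathcal C_h}Z_k(g).$$

If a denominator vanishes, so does its numerator almost surely, and we set that factor to $1$. Every factor has conditional mean $1$, so $W_k$ is a nonnegative martingale with $W_0\le M$. By Ville's inequality, with probability at least $1-\delta$ we have $W_k\le M/\delta$ for all $k$.

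On this event, the arithmetic–geometric mean inequality gives, for all $(g'_h)\in\prod_h\mathcal C_h$,

$$\prod_hZ_k(g'_h)\le W_k^H\le(M/\delta)^H.$$

Clearing denominators and taking logarithms proves the claim for $(g'_h)$, without the term $2kH\gamma$. Replacing $g_h'$ by a function $g_h$ that it approximates changes each $g'_h(\tau^i)$ and each $\log\mathbb E_{\pi^i}e^{g'_h}$ by at most $\gamma$. There are $2kH$ such terms. ∎

## B Necessity of the Parameter Corrections

This appendix supports Remark 1 and is not used in the proof.

Take $H\ge2$, $\varepsilon=1/4$, actions $0,\dots,m$, and two absorbing states $s_+$ and $s_-$. The only nonzero reward is $1$, received at $s_+$ at step 2. From $s_1$, action $0$ leads to $s_+$ with probability $p$ and otherwise to $s_-$. Every other action leads to $s_-$. Both $\pi^E$ and $\pi^0$ play action $0$.

For each $i\in[m]$, form a false model by changing the probability that action $i$ leads from $s_1$ to $s_+$ at step 1 to some $q>p$. Let $\mathcal P$ consist of these models and $P^\star$, let $\mathcal Q$ consist of their optimal Q-functions, and let $\mathcal R=\{r^{\rm true}\}$. The hypotheses differ only at step 1, so these are product classes and Assumptions 1–3 hold. With exact minimization, both optimization errors vanish. Every false hypothesis gives a policy with imitation gap $p$.

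**Covering radius.** Take $m=1$, $p=1/2$ and $q=1$ in the model-free case. If a sequence contains the false hypothesis $n$ times, the left side of (2) is $n$ and the triple sum is $n(n-1)/2$. At $d=2$, the right side is at least $\sqrt{n(n-1)}+1\ge n$. At $d=0$ and $n=K$, inequality (2) fails for small $\mu$ whenever $\varepsilon'\le\varepsilon/H$. Thus $0<d_{\rm GEC}(\varepsilon')\le2$ for all such $\varepsilon'$.

The printed pair $(\rho,\lambda)$ now gives $\lambda^2\ge c_1^2c_2K^2H/96$. For any fixed $c_1,c_2>0$ and large $H$, we get $\lambda>2K$. The false hypothesis has excess loss at most $K$ and gains $\lambda/2>K$ in (1), so it is always selected. The gap is $1/2>\varepsilon$ for all $N$ and $K$.

**GEC tolerance.** In either case, take $m=K$, $p=\varepsilon+1/(4K)$ and $q=\varepsilon+1/(2K)$. The largest possible left side of (2) is $\varepsilon K+1/2$, so $0<d_{\rm GEC}(\varepsilon/H)\le1$. All covering numbers are at most $K+1$, so the sample-size conditions hold for large $N$ and $K$.

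At each iteration, some nonzero action is still untried at $s_1$. Its false hypothesis has the same loss as the true one and a larger value. The true hypothesis is therefore never selected, for any $\lambda>0$, and the gap is $p>\varepsilon$.
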